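# Minimax Active Preference Learning when Every Context Has Its Own Unknown Link

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the active contextual dueling bandit problem, a learner chooses contexts and pairs of actions to be compared, and must return a policy that is nearly optimal at every context. Mehta et al. (2023) bound the suboptimality by $\tilde O(\Phi_T/\sqrt T)$, where $\Phi_T$ is the information gain. They assume that one link function serves all contexts, and that the Borda function lies in the same RKHS ball as the reward. We remove both assumptions for convex action sets. Each context may have its own unknown, possibly discontinuous link, provided its slope is bounded below. For Matérn-$\nu$ rewards with $p$ context and $q$ action dimensions, we prove that the minimax suboptimality is
$$\tilde\Theta\big(T^{-\nu/(2\nu+p+q)}+T^{-2/p}\big).$$
The squared exponential kernel is the case $\nu=\infty$. The first term is the optimal rate for directly observed rewards. The second is unavoidable even for logistic links with context-dependent temperature. It disappears if the link is shared or the links have bounded steepness. For general kernels we recover the rate $\tilde O(\Phi_T/\sqrt T)$, with one policy if the link is shared and with a list of two policies otherwise.

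## 1 Introduction

Preference labels are expensive, so it pays to choose the prompts and responses that are sent to an annotator. Mehta et al. (2023) model this choice as an active contextual dueling bandit. Their algorithm, AE-Borda, regresses on the probability that an action beats a uniformly random opponent. It does not need to know the link function that turns reward differences into preference probabilities.

Their guarantee has three limitations. First, this winning probability, the Borda function, must have bounded RKHS norm. That does not follow from smoothness of the reward. Second, for Matérn kernels the bound tends to zero only when the smoothness exceeds half the dimension. Third, the link must be the same for every prompt, although an annotator may discriminate sharply on one topic and poorly on another. Later work addresses the first two limitations by assuming a known logistic link.

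We address all three without knowing the links. Comparisons at one context reveal the rewards there only up to a shift and a scale, so we split the task in two. We first learn the *shape* of the reward at every context, up to a signed factor. We then learn the *sign* of that factor. The shape costs no more than learning from numerical rewards. The sign can cost polynomially more, and we determine how much.

Our contributions are the following.

- We determine the minimax rate for Matérn and squared exponential rewards under unknown context-dependent links, up to logarithmic factors (Theorems 4.3 and 4.4).
- In the shared-link model of Mehta et al., we improve the Matérn rate to the optimal one, with no assumption on the norm of the Borda function and no continuity of the link.
- For general kernels, we show that the information gain controls the cost of narrowing every context down to two actions (Theorem 4.5). By our lower bound, it does not control the cost of choosing between them.

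## 2 Related Work

**Learning from Comparative Feedback.** Debreu (1958) showed that choice probabilities on a sufficiently rich set determine utility up to an affine map. Our measurement routine is a noisy, quantitative form of the bisection behind that result. Kallus (2025) studies preference optimization with one unknown link from passively collected data. Comparison-dependent noise scales in preference optimization are considered in arXiv:2612.30134.

**Dueling Bandits.** The kernelized Borda reduction is due to Xu et al. (2020). For a known logistic link and a single context, Pásztor et al. (2024) avoid that reduction, and Kayal et al. (2025) obtain simple regret $\tilde O(\sqrt{\Phi_T/T})$. Ben Yahmed et al. (2026) treat general reward classes, again with a known logistic link.

**Active Contextual Bandit Optimization.** Active choice of contexts was studied with numerical rewards by Char et al. (2019) and Li et al. (2023). With numerical rewards, the optimal Matérn simple regret in dimension $d$ is $\tilde\Theta(T^{-\nu/(2\nu+d)})$ (Scarlett et al., 2017; Vakili et al., 2021a). The works closest to ours are Mehta et al. (2023) and Das et al. (2024). The latter removes the Borda assumption for linear rewards with a logistic link. It also treats known classes of preference functions with small covering number and eluder dimension. Neither quantity is controlled in our model, because the link may vary arbitrarily with the context.

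**Active Classification.** Our sign-learning stage adapts the sample-and-infer scheme of Kane et al. (2017). Its analysis uses a scale-sensitive version of the star number of Hanneke and Yang (2015). We bound this number by amplifying the diagonal of a matrix with a polynomial and counting rank, in the spirit of Alon (2009). Our $T^{-2/p}$ lower bound adapts the hidden-cap examples for halfspaces (Dasgupta, 2005; Hopkins et al., 2020).

## 3 Problem Setting

Let the context space $\mathcal X\subset\mathbb R^p$ be compact, and let the action space $\mathcal A\subset\mathbb R^q$ be compact and convex. Put $\mathcal D=\mathcal X\times\mathcal A$ and $d=p+q$. The reward $r:\mathcal D\to\mathbb R$ is unknown.

A *duel* is a triple $e=(x,a,a')$, and its *gap* is $\Delta(e)=r(x,a)-r(x,a')$. In each of $T$ rounds, the learner chooses a duel and observes a fresh Bernoulli variable with mean
$$f(x,a,a')=\rho_x\big(r(x,a)-r(x,a')\big).$$
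The links $\rho_x:\mathbb R\to[0,1]$ are unknown and satisfy $\rho_x(-u)=1-\rho_x(u)$. The learner then outputs a policy $\pi:\mathcal X\to\mathcal A$, whose loss is
$$\operatorname{SubOpt}(\pi)=\sup_{x}\Big(\max_a r(x,a)-r(x,\pi(x))\Big).$$

We distinguish three regimes, and the learner knows which one applies.

- **Shared links:** $\rho_x$ does not depend on $x$.
- **Bounded steepness:** $|\rho_x(u)-\frac12|\le\Lambda|u|$ for all $x,u$, with a known constant $\Lambda\ge1$.
- **Arbitrary links:** neither condition is imposed. We write $\Lambda=\infty$ and $1/\Lambda=0$.

## 4 Active Exploration with Unknown Links

We make two assumptions, with known constants $B,L\ge1$.

**Assumption 4.1.** The reward satisfies $\|r\|_\kappa\le B$ for a known kernel $\kappa$. The kernel satisfies $\kappa(z,z)\le1$, and its feature map $\phi(z)=\kappa(z,\cdot)$ is Hölder continuous.

**Assumption 4.2.** Let $R_x=\max_a r(x,a)-\min_a r(x,a)$. For every $x$,
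$$\rho_x(u)-\rho_x(u')\ge (u-u')/L\qquad\text{whenever } -R_x\le u'\le u\le R_x .$$

Mehta et al. assume that reward gaps to the optimum are at most $L_1$ times the corresponding Borda gaps. Averaging over the opponent shows that Assumption 4.2 implies this with $L_1=L$. Once the Borda norm bound is dropped, their weaker condition does not permit learning at all (Appendix E).

We say that we are in the *smooth case* if $\mathcal X=[0,1]^p$ and $\mathcal A=[0,1]^q$ with $p,q\ge1$, and $\kappa$ is either Matérn with smoothness $\nu>0$ or squared exponential. For the latter we write $\nu=\infty$.

**Reward Profiles.** Fix an accuracy $\tau$. Choose a finite grid $\mathcal X_0\times\mathcal A_0$ so fine that rounding to it changes every function of norm at most $B$ by at most $\tau$. A policy on $\mathcal X_0$ then extends to $\mathcal X$ by rounding, at an extra loss of $2\tau$. In the smooth case the grid has $\operatorname{poly}(1/\tau)$ points.

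Fix $a_0\in\mathcal A_0$ and identify a point $(x,a)$ with the duel $(x,a,a_0)$. For a function $g$, write $\Delta_g(x,a)=g(x,a)-g(x,a_0)$. A *$\zeta$-profile* of $g$ is a pair of maps $b:\mathcal X_0\to\mathcal A_0$ and $v:\mathcal X_0\times\mathcal A_0\to[-1,1]$ such that $v(x,b(x))=1$ and
$$|\Delta_g(x,a)-v(x,a)\,s_g(x)|\le\zeta\quad\text{on the grid},\qquad\text{where } s_g(x)=\Delta_g(x,b(x)).$$
We drop the subscript when $g=r$.

A profile defines two policies, $\pi_\sigma(x)\in\arg\max_a\sigma v(x,a)$ for $\sigma=\pm1$. For $\gamma\ge0$, subtracting the profile inequalities at $a$ and at $\pi_\sigma(x)$ gives
$$\sigma s(x)\ge-\gamma\quad\Longrightarrow\quad\max_{a\in\mathcal A_0}r(x,a)-r(x,\pi_\sigma(x))\le2\zeta+2\gamma\|v\|_\infty. \tag{1}$$
It therefore suffices to learn a profile of $r$ and the approximate sign of $s$.

### 4.1 Methods

**Measuring Ratios.** If two duels have the same link, their win rates show which gap is larger. This lets us halve a reward interval by moving along a segment of actions. Repeated halving gives a routine Ratio, described in Appendix A. Given two duels with the same link, it labels them $e_{\rm long}$ and $e_{\rm short}$ and returns $c\in[-1,1]$ with
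$$|\Delta(e_{\rm short})-c\,\Delta(e_{\rm long})|\le\tau. \tag{2}$$
It uses $\tilde O(L^2/\tau^2)$ queries. Relation (2) is linear in $r$ and does not involve the link.

**Learning the Profile.** Algorithm 1 collects such relations where they are least predictable. It takes features $\psi$ in which $\Delta$ is approximately linear. It also takes a partition of the grid points into *blocks*, each governed by one link. By default the blocks are the sets $\{x\}\times\mathcal A_0$.

> **Algorithm 1: Align**
>
> 1. Set $V=\lambda I$.
> 2. In each block, choose $z^*$ maximizing $\|\psi(z)\|_{V^{-1}}$.
> 3. For each $z$ in that block, let $v(z)$ minimize the residual $\|\psi(z)-v(z)\psi(z^*)\|_{V^{-1}}$. Take $v(z)=1$ if $\psi(z^*)=0$.
> 4. If all residuals are at most 1, return $v$ and the points $z^*$.
> 5. Otherwise take $z$ with the largest residual and run Ratio on $z$ and its $z^*$. Put $y=\psi(z_{\rm short})-c\,\psi(z_{\rm long})$, add $yy^\top$ to $V$, and return to step 2.

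With the default blocks, writing $z^*=(x,b(x))$ gives a profile $(b,v)$.

**Learning the Signs.** Let $\chi(x)=\rho_x(s(x))-\frac12$, which we can estimate by repeating the duel $(x,b(x),a_0)$. It has the sign of $s(x)$, and $|\chi(x)|/\Lambda\le|s(x)|\le L|\chi(x)|$. Hence, if $\chi(x)\in[\chi_-,\chi_+]$, then $g=r$ satisfies
$$\min(L\chi_-,\chi_-/\Lambda)\le s_g(x)\le\max(L\chi_+,\chi_+/\Lambda). \tag{3}$$

Algorithm 2 probes random contexts at each precision in $\mathcal L=\{\frac12,\frac14,\dots,\alpha_0\}$. Here $\alpha_0$ is the first term of this sequence with $L\alpha_0\le\zeta$. The tolerance $\gamma$ and the sample sizes $n_\alpha$ are set in Appendix C.

> **Algorithm 2: Orient**
>
> 1. Let $\mathcal F_0=\{g:\|g\|_\kappa\le B\text{ and }(b,v)\text{ is a }\zeta\text{-profile of }g\}$. Set $\mathcal F=\mathcal F_0$ and $U=\mathcal X_0$.
> 2. Repeat for $\lceil\log_2(4|\mathcal X_0|/\delta)\rceil$ rounds, or until $U$ is empty:
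>    - For each $\alpha\in\mathcal L$, draw $n_\alpha$ contexts independently and uniformly from $U$. At each one, form a confidence interval of length $\alpha/4$ for $\chi(x)$, and delete from $\mathcal F$ every $g$ violating (3).
>    - For each $x\in U$, if some sign $\sigma(x)$ satisfies $\sigma(x)s_g(x)\ge-\gamma$ for all $g\in\mathcal F$, record it and remove $x$ from $U$.
> 3. Return $\hat\pi(x)=\pi_{\sigma(x)}(x)$, choosing any unrecorded signs arbitrarily.

With a shared link only one global sign is unknown, and Algorithm 2 is not needed.

### 4.2 Theoretical Analysis

In the smooth case, constants may depend on $p,q,\kappa,B,L$, and on $\Lambda$ when it is finite. The notation $\tilde O$ also hides powers of $\log(1/\epsilon)$ and $\log(1/\delta)$.

**Theorem 4.3.** *Consider the smooth case under Assumptions 4.1 and 4.2, and let $\epsilon,\delta\in(0,\frac12)$. There is a learner that achieves $\operatorname{SubOpt}(\hat\pi)\le\epsilon$ with probability at least $1-\delta$, using at most*
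$$T=\begin{cases}\tilde O\big(\epsilon^{-2-d/\nu}\big)&\text{queries for shared links or bounded steepness},\\ \tilde O\big(\epsilon^{-2-d/\nu}+\epsilon^{-p/2}\big)&\text{queries for arbitrary links}.\end{cases}$$

**Theorem 4.4.** *Consider the smooth case with $L\ge6$ and $\epsilon$ sufficiently small. Suppose a learner achieves $\operatorname{SubOpt}\le\epsilon$ with probability at least $3/4$ on every instance of a regime that satisfies Assumptions 4.1 and 4.2. Then $T=\Omega(\epsilon^{-2-d/\nu})$. For arbitrary links, also $T=\Omega(\epsilon^{-p/2})$, even if every link is known to be logistic with some temperature.*

For general kernels, let $\Phi_N=\sup_{z_1,\dots,z_N}\frac12\log\det\big(I+[\kappa(z_i,z_j)]_{i,j}\big)$.

**Theorem 4.5.** *Under Assumptions 4.1 and 4.2, fix an integer $1\le N\le T$. With at most $T$ queries, a learner can find policies $\pi_{+1},\pi_{-1}$ such that, with probability at least $1-\delta$,*
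$$\sup_x\min_{\sigma}\Big(\max_a r(x,a)-r(x,\pi_\sigma(x))\Big)\le C\left(L(1+\Phi_N)\log^2(2BT)\sqrt{\frac{\log(2T/\delta)}{T}}+B\sqrt{\frac{1+\Phi_N}{N}}\right).$$
*If the link is shared, a single policy satisfies this bound. The constant $C$ depends only on the Hölder constants and the diameter of $\mathcal A$.*

**Proof Overview.** Each measurement in Algorithm 1 at least doubles $\det(V/\lambda)$, which gives Theorem 4.5. In the smooth case we run the algorithm separately on small cubes of contexts. Measurements at a few interpolation nodes leave only one unknown scale per node, so each cube is a low-dimensional problem.

The cost of Algorithm 2 is governed by *stars*. A star is a set of contexts in which any one sign could be flipped without contradicting the observations at the others. We convert a star into polynomials, each positive at one of its points and nonpositive at the rest. A Chebyshev polynomial turns these into a diagonally dominant matrix, and counting rank bounds the size of the star. The square-root degree saving of Chebyshev polynomials produces the exponent $p/2$. Full proofs are in Appendices A–D.

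**Concrete Performance Bounds.** For Matérn kernels, $\Phi_T=\tilde O(T^{d/(2\nu+d)})$ (Vakili et al., 2021b). Up to logarithmic factors, the suboptimality bounds compare as follows.

| Result | Links | Borda norm bound | Matérn | Squared exponential |
|---|---|---|---|---|
| Mehta et al. | shared | required | $T^{-(\nu-d/2)/(2\nu+d)}$ | $T^{-1/2}$ |
| This paper (tight) | shared, or bounded steepness | not required | $T^{-\nu/(2\nu+d)}$ | $T^{-1/2}$ |
| This paper (tight) | arbitrary | not required | $T^{-\nu/(2\nu+d)}+T^{-2/p}$ | $T^{-1/2}+T^{-2/p}$ |

Arbitrary links change the exponent exactly when $p/2>2+d/\nu$. In particular, they do not change it when $p\le4$ or $\nu\le2$. The squared exponential kernel has polylogarithmic $\Phi_T$, so the case $p\ge5$ shows that the two policies in Theorem 4.5 cannot be replaced by one.

Taking $N=T$ in Theorem 4.5 recovers the rate of Mehta et al. up to logarithms. If $\Phi_N=O(N^\beta)$ with $\beta<1$, then $N\asymp T^{1/(1+\beta)}$ gives $\tilde O(T^{-(1-\beta)/(2+2\beta)})$, whereas $T^{\beta-1/2}$ tends to zero only for $\beta<\frac12$. This tuning of the regularizer follows Whitehouse et al. (2023).

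## 5 Summary

We determined the minimax rate of active preference learning with Matérn and squared exponential rewards when each context has its own unknown link. Up to logarithms, the only cost beyond that of numerical feedback is $\epsilon^{-p/2}$ queries, spent deciding between two candidate actions per context.

Our results concern query complexity, and we have not optimized running time or logarithmic factors. The ratio measurements use convexity of the action set. The optimal single-policy rate for general kernels and arbitrary links remains open.

# Appendix

## A Measuring Ratios

To *compare* two duels $e,e'$ with the same link at tolerance $\eta$, query each $\lceil2L^2\eta^{-2}\log(1/\delta')\rceil$ times. The one with more wins is the winner, with ties broken arbitrarily.

The intervals $[-R_x,R_x]$ are nested, so Assumption 4.2 applies to the two gaps together. If the gaps differ by more than $\eta$, the means differ by more than $\eta/L$. By Hoeffding's inequality, with probability at least $1-\delta'$,
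$$\Delta(\text{winner})\ge\Delta(\text{loser})-\eta.$$
We call the comparison *correct* when this holds.

**Lemma A.1.** *Let $\tau\le\min(B,L)$ and $\delta'\le\frac12$. There is a routine Ratio that makes $O(\log^2(2B/\tau))$ comparisons and $O\big(L^2\tau^{-2}\log^4(2B/\tau)\log(1/\delta')\big)$ queries. It satisfies (2) whenever its comparisons are correct.*

*Proof.* Put $J=\lceil\log_2(4B/\tau)\rceil$ and use tolerance $\eta=\tau/(2J+2)$.

Compare each duel with its reverse and keep the winning orientation. Then compare the two duels. Call the winner $e_{\rm long}=(x,a,a')$, with gap $D$, and let $D'$ be the gap of the loser. Thus $-\eta\le D'\le D+\eta$. Define
$$F(t)=r(x,(1-t)a'+ta)-r(x,a'),\qquad t\in[0,1].$$
Every difference $F(t)-F(t')$ is the gap of a duel at $x$.

*Finding a midpoint.* Given $t_-,t_+$, let $G(t)=2F(t)-F(t_-)-F(t_+)$. Comparing the duels with gaps $F(t)-F(t_-)$ and $F(t_+)-F(t)$ certifies either $G(t)\ge-\eta$ or $G(t)\le\eta$. Since $G(t_-)=-G(t_+)$, one comparison at $t_+$ gives opposite certificates at the two endpoints.

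Bisect in $t$, always keeping endpoints with opposite certificates. By Hölder continuity, after $O(\log(2B/\eta))$ steps the values of $G$ at the endpoints differ by at most $\eta$. Either endpoint $t$ then satisfies $|G(t)|\le2\eta$.

*Locating $D'$.* At stage $j$ we maintain $t_\pm$ and $c_\pm\in[0,1]$ with
$$c_+-c_-=2^{-j},\qquad |F(t_\pm)-c_\pm D|\le j\eta,\qquad F(t_-)-\eta\le D'\le F(t_+)+\eta.$$
At $j=0$, take $t_-=c_-=0$ and $t_+=c_+=1$.

To advance, find a midpoint $t$ as above and put $\bar c=(c_-+c_+)/2$. Then $|F(t)-\bar cD|\le(j+1)\eta$. Compare $e_{\rm short}$ with the duel of gap $F(t)$. If $e_{\rm short}$ wins, replace $(t_-,c_-)$ by $(t,\bar c)$. Otherwise replace $(t_+,c_+)$. The invariant is preserved.

At stage $J$, since $|D|\le2B$,
$$|D'-c_-D|\le(J+1)\eta+2^{-J}|D|\le\tau.$$
Return $c=\pm c_-$, with the sign that undoes the initial reversals. ∎

**Knockouts.** Given $M$ duels with the same link, run Ratio in a balanced knockout tournament in which the long duel advances. This takes $M-1$ calls. Each duel $e$ is joined to the champion $e^*$ by a chain of at most $\lceil\log_2M\rceil$ defeats. Multiplying the coefficients along this chain gives a known $u(e)\in[-1,1]$ with
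$$|\Delta(e)-u(e)\Delta(e^*)|\le\tau\lceil\log_2M\rceil. \tag{4}$$

## B Proof of Theorem 4.5

The first lemma adapts the usual log-determinant argument (Srinivas et al., 2010).

**Lemma B.1.** *After $n$ updates of Algorithm 1, $\det(V/\lambda)\ge2^n$. Suppose also that $|\Delta(z)-\langle\theta,\psi(z)\rangle|\le\xi$ for all $z$, that all comparisons are correct, and that the algorithm stops after at most $n$ updates. Then $|v|\le1$, $v(z^*)=1$, and*
$$|\Delta(z)-v(z)\Delta(z^*)|\le2\xi+\sqrt\lambda\|\theta\|+\sqrt n(\tau+2\xi).$$

*Proof.* Work in the inner product given by $V^{-1}$. At an update, let $\vartheta$ be the angle between $\psi(z)$ and $\psi(z^*)$. The residual is $\|\psi(z)\|_{V^{-1}}\sin\vartheta>1$.

If $z$ is the short duel, $\|y\|_{V^{-1}}$ is at least this residual. If $z^*$ is the short duel, then $\|y\|_{V^{-1}}\ge\|\psi(z^*)\|_{V^{-1}}\sin\vartheta$, which is no smaller. So the determinant is multiplied by $1+\|y\|^2_{V^{-1}}\ge2$.

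The coefficient $v(z)$ comes from projecting onto a vector at least as long as $\psi(z)$, so $|v|\le1$ and $v(z^*)=1$. By (2), each update has $|\langle\theta,y\rangle|\le\tau+2\xi$. Hence $\|\theta\|_V^2\le\lambda\|\theta\|^2+n(\tau+2\xi)^2$. At termination all residuals are at most 1, and Cauchy–Schwarz gives $|\Delta(z)-v(z)\Delta(z^*)|\le2\xi+\|\theta\|_V$. ∎

*Proof of Theorem 4.5.* For a large constant $C'$, put
$$n=\lfloor3\Phi_N\rfloor+1,\qquad K=\Big\lfloor \frac N{4n}\Big\rfloor,\qquad\tau=C'L\log^2(2BT)\sqrt{\frac{n\log(2T/\delta)}T}.$$
Every gap is at most $2B$, and by Assumption 4.2 at most $L/2$. The claim is therefore trivial if $K=0$ or $\tau>\min(B,L)$.

Otherwise, run Algorithm 1 with $\psi(x,a)=\phi(x,a)-\phi(x,a_0)$, with $\lambda=4/K\le32n/N$, and with $\delta'=\delta/(2T)$.

Each $y$ is a combination of four kernel features with coefficients in $[-1,1]$. Thus $yy^\top\preceq4\sum_{i=1}^4\phi(z_i)\phi(z_i)^\top$. If $n$ updates occurred, then since $4nK\le N$ we would have
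$$2^n\le\det\Big(I+K\sum_{i=1}^{4n}\phi(z_i)\phi(z_i)^\top\Big)\le e^{2\Phi_N}.$$
This contradicts $n>3\Phi_N$. So there are fewer than $n$ calls to Ratio. By Lemma A.1, these calls and one further comparison at tolerance $\tau$ use at most $T$ queries. All comparisons are correct with probability at least $1-\delta$.

Lemma B.1 with $\theta=r$ and $\xi=0$ gives a profile with $\zeta=B\sqrt{32n/N}+\sqrt n\,\tau$. At each context, one of the two signs satisfies (1) with $\gamma=0$. Adding the rounding loss $2\tau$ proves the first claim.

For a shared link, use the whole grid as one block. Then $|\Delta(z)-v(z)\Delta(z^*)|\le\zeta$ for a single $z^*$. Comparing $z^*$ with its reverse gives $\sigma$ with $\sigma\Delta(z^*)\ge-\tau$. The calculation in (1) bounds the suboptimality of $\pi_\sigma$ by $2\zeta+4\tau$, including rounding. ∎

## C Proof of Theorem 4.3

Fix a sufficiently small $\tau$. In this appendix, $\tilde O$ hides powers of $\log(1/\tau)$, and in query counts also powers of $\log(1/\delta)$. We obtain suboptimality $\tilde O(\tau)$ with the stated query counts, with $\tau$ in place of $\epsilon$. Taking $\tau=\epsilon/\operatorname{polylog}(1/\epsilon)$ then proves the theorem.

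The numbers of comparisons and confidence intervals below are deterministically bounded by $\operatorname{poly}(1/\tau)\log(2/\delta)$. At a logarithmic cost in queries, we make all of them correct with probability at least $1-\delta/2$.

### C.1 Polynomial tools

**Lemma C.1.** *There are an integer $2\le k=O(\log(1/\tau))$ and a number $H=\tilde O(1)$ with the following property. For every $g$ with $\|g\|_\kappa\le B$ and every $z\in\mathcal D$, some polynomial $P$ of degree at most $k$ satisfies*
$$|\Delta_g(z')-P(z')|\le\tau+H|z'-z|_\infty^\nu\qquad\text{for all }z'\in\mathcal D.$$
*The last term is absent when $\nu=\infty$.*

*Proof.* Let $M$ be the spectral measure of $\kappa$. We can write $g(z)=\int e^{i\langle w,z\rangle}\hat g(w)\,M(dw)$ with $\|\hat g\|_{L^2(M)}\le B$. In the expression for $g(z')$, replace $e^{i\langle w,z'-z\rangle}$ by its Taylor polynomial of degree $j$, and take real parts. The Taylor remainder of $e^{iu}$ is at most $\min\{2|u|^j,\ |u|^{j+1}/(j+1)!\}$.

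For the Matérn kernel, $M$ has density $O((1+|w|)^{-2\nu-d})$. Take $j=\lceil\nu\rceil-1$, so that $j<\nu\le j+1$, and put $t=|z'-z|_\infty\le1$. By Cauchy–Schwarz, the squared error is at most a constant times
$$\int_0^\infty\min\{(tu)^{2j},(tu)^{2j+2}\}(1+u)^{-2\nu-1}\,du=O\big(t^{2\nu}\log(e/t)\big).$$
For a small constant $c$, the error is thus at most $\tau/2$ when $t\le c\tau^{2/\nu}$. Otherwise it is $O(t^\nu\sqrt{\log(1/\tau)})$.

For the squared exponential kernel, $M$ is Gaussian and the squared error is at most $C^{j+1}/(j+1)!$. Some $j=O(\log(1/\tau))$ makes the error at most $\tau/2$.

In both cases, subtract the expansions at $z=(x,a)$ and at $(x,a_0)$. ∎

Put $m=\binom{k+d}{d}=\tilde O(1)$. Define $h(t)=1/\lceil(H/t)^{1/\nu}\rceil$, with $h(t)=1$ when $\nu=\infty$. On any cube of side $h(t)$, each $\Delta_g$ is within $\tau+t$ of a polynomial of degree at most $k$.

The next lemma is the standard barycentric spanner construction (Awerbuch and Kleinberg, 2008).

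**Lemma C.2.** *Let $W$ be a space of functions on a finite set, with $\dim W\le m$. There are at most $m$ nodes $z_i$ and functions $\ell_i$ with $|\ell_i|\le1$ such that every $F$ within uniform distance $t$ of $W$ satisfies*
$$\Big|F-\sum_iF(z_i)\ell_i\Big|\le(m+1)t.$$

*Proof.* Fix a basis of $W$, and choose $\dim W$ nodes maximizing the absolute determinant of its evaluation matrix. By Cramer's rule, the Lagrange functions $\ell_i$ are bounded by 1. Interpolation at these nodes reproduces $W$ and has operator norm at most $m$. ∎

**Lemma C.3.** *Let $S\subset\mathbb R^p$ be finite and nonempty. Suppose each $x\in S$ has a polynomial $P_x$ of degree at most $k$ with $P_x(x)\ge1$ and $-R\le P_x\le0$ on $S\setminus\{x\}$, where $R\ge1$. Then*
$$|S|\le\big(1+k\lceil\sqrt R\log(2|S|)\rceil\big)^p.$$

*Proof.* Let $\mathsf T_n$ be the Chebyshev polynomial of degree $n=\lceil\sqrt R\log(2|S|)\rceil$, and put $Q_x=\mathsf T_n(1+2P_x/R)$. Then $|Q_x|\le1$ on $S\setminus\{x\}$, while
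$$Q_x(x)\ge\tfrac12(1+2/\sqrt R)^n\ge\tfrac12e^{n/\sqrt R}\ge|S|.$$
The matrix $[Q_x(y)]_{x,y\in S}$ is strictly diagonally dominant, so the $Q_x$ are linearly independent. They have degree at most $nk$, and so lie in a space of dimension at most $(1+nk)^p$. ∎

### C.2 Learning the profile

We use local polynomial models, as Liu et al. (2021) do for numerical rewards. Partition $\mathcal X$ and $\mathcal A$ into cubes of side $h(\tau)$. On the grid points of each cube, apply Lemma C.2 to the polynomials of degree at most $k$.

For a grid point $(x,a)$, let $x_i,\ell_i$ and $a_j,\ell'_j$ be the nodes and coefficients of the two cubes containing $x$ and $a$. Interpolating in $x$ and then in $a$ gives
$$\Big|\Delta(x,a)-\sum_{i,j}\ell_i(x)\ell'_j(a)\Delta(x_i,a_j)\Big|\le2(m+1)^2\tau. \tag{5}$$
In total there are $\tilde O(\tau^{-d/\nu})$ pairs of a context node and an action node.

*Shared link.* Run one knockout on all these pairs. By (4) and (5), we obtain a known function $v$ with $|v|\le m^2$ and $|\Delta(z)-v(z)\Delta(e^*)|=\tilde O(\tau)$. Compare $e^*$ with its reverse to find $\sigma$ with $\sigma\Delta(e^*)\ge-\tau$. As in (1), the policy maximizing $\sigma v$ has suboptimality $\tilde O(\tau)$. The cost is $\tilde O(\tau^{-2-d/\nu})$, which proves the theorem in this regime.

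*Other regimes.* Fix a context cube. At each of its nodes $x_i$, run a knockout among the action nodes of all action cubes. Let $\theta_i\in[-2B,2B]$ be the gap of the champion, and let $u_i$ be the resulting coefficients. Define known features, of dimension at most $m$, by
$$\psi_i(x,a)=\ell_i(x)\sum_j\ell'_j(a)u_i(a_j),$$
where the sum is over the nodes of the cube containing $a$. Then $|\psi_i|\le m$. By (4) and (5), $|\Delta-\langle\theta,\psi\rangle|=\tilde O(\tau)$ for all grid contexts in the cube and all grid actions.

Run Algorithm 1 on these points with the default blocks and $\lambda=\tau^2$. Since $\|y\|^2\le4m^3$, the number $n$ of updates satisfies
$$2^n\le(1+4nm^2/\tau^2)^m,$$
so $n=\tilde O(1)$. Lemma B.1 gives a profile of accuracy $\tilde O(\tau)$ on this cube.

Combining the cubes gives a $\zeta$-profile of $r$, for a known $\zeta$ with $\tau\le\zeta=\tilde O(\tau)$. The total cost is $\tilde O(\tau^{-2-d/\nu})$.

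### C.3 Bounding the size of a star

Fix this profile and set $\gamma=64m^2\zeta$. We may assume $\gamma\le\frac12$, so that $\alpha_0>\zeta/(2L)$.

Assign each grid context one *type* $(\sigma,\alpha)\in\{\pm1\}\times\mathcal L$, such that either $\sigma\chi(x)\in(\alpha/2,\alpha]$, or $\alpha=\alpha_0$ and $\sigma\chi(x)\in[0,\alpha_0]$. Put
$$\mu=\frac{\alpha}{4\Lambda},\qquad I_\alpha=[\mu-\zeta,\ 2L\alpha].$$

At a context of type $(\sigma,\alpha)$, constraint (3) from any correct interval of length $\alpha/4$ implies
$$\sigma s_g(x)\in I_\alpha. \tag{6}$$
Indeed, the upper bound on $\sigma s_g(x)$ is at most $5L\alpha/4$. For $\alpha>\alpha_0$ the lower bound is at least $\mu$. For $\alpha=\alpha_0$ it is at least $-L\alpha_0/4\ge\mu-\zeta$. In particular, $r$ satisfies (6) at every context of this type.

A *star* is a set $S$ of contexts of one type $(\sigma,\alpha)$ such that each $x\in S$ has a witness $g_x\in\mathcal F_0$ with
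$$\sigma s_{g_x}(x)<-\gamma,\qquad\sigma s_{g_x}(y)\in I_\alpha\quad\text{for all }y\in S\setminus\{x\}.$$

**Lemma C.4.** *Every star of type $(\sigma,\alpha)$ has at most $N_\alpha$ elements, for a known integer*
$$N_\alpha=\begin{cases}\tilde O(\tau^{-p/\nu})&\text{if }\nu\le2\text{ or }\Lambda<\infty,\\ \tilde O\big(\alpha^{-p/\nu}(\alpha/\tau)^{p/2}\big)&\text{otherwise}.\end{cases}$$

*Proof.* **Step 1: fix an amplitude.** The set $\mathcal F_0$ is convex and contains $r$, and $r$ satisfies (6) on all of $S$. By mixing each witness with $r$, we can arrange that $\sigma s_{g_x}(x)=-\gamma$ while keeping its other constraints.

Group the points $x\in S$ by the value $\omega\in\{\gamma,2\gamma,4\gamma,\dots\}$ for which
$$\omega/2<\max_{y\in S}|s_{g_y}(x)|\le\omega.$$
Only values $\gamma\le\omega\le2\gamma+4L\alpha$ occur, so there are $\tilde O(1)$ groups. Fix one of them.

Put $t=\omega/(64m^2)\ge\zeta$ and $h=h(t)$. Partition $\mathcal X$ into $\tilde O(\omega^{-p/\nu})$ cubes of side $h$, and fix one cube $Q$.

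**Step 2: fix an action.** Take polynomial interpolation nodes $x_i\in Q\cap\mathcal X_0$ from Lemma C.2. Let $W$ be the span of the functions $v(x_i,\cdot)$ on $\mathcal A_0$.

For a point $x\in Q$ of our group, choose a witness $g$ with $|s_g(x)|>\omega/2$. Interpolating $\Delta_g(\cdot,a)$ and using the profile inequality gives, for all $a\in\mathcal A_0$,
$$\Big|s_g(x)v(x,a)-\sum_i\ell_i(x)s_g(x_i)v(x_i,a)\Big|\le(m+1)(\tau+t+\zeta)\le6mt.$$
Thus $v(x,\cdot)$ is within $12mt/\omega\le1/(4m)$ of $W$.

Now apply Lemma C.2 to $W$. It gives at most $m$ actions $a_j$ that do not depend on $x$, and interpolation at them recovers $v(x,\cdot)$ to within $\frac12$. Since $v(x,b(x))=1$, some $j$ has $|v(x,a_j)|\ge1/(2m)$.

The points of our group in $Q$ therefore split into at most $2m$ sets $S'$. On each of them, $\sigma'v(\cdot,a)\ge1/(2m)$ for one action $a$ and one sign $\sigma'$.

For $x\in S'$, let $F_x=-\sigma\sigma'\Delta_{g_x}(\cdot,a)$. On $S'$, this function is within $\zeta$ of $-|v(\cdot,a)|\,\sigma s_{g_x}$. Hence
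$$F_x(x)\ge\frac\gamma{2m}-\zeta,\qquad-\omega-\zeta\le F_x(y)\le-\frac\mu{2m}+2\zeta\quad\text{for }y\in S'\setminus\{x\}. \tag{7}$$

**Step 3: pass to polynomials.** Let $A=\tau(\omega/\tau)^{\max(1,2/\nu)}$, so that $A\ge\omega$. For $u\in[0,1]$ and finite $\nu$ we have $\omega u^\nu\le\tau+Au^2$. This is immediate for $\nu\ge2$. For $\nu<2$, use $w\le1+w^{2/\nu}$ with $w=\omega u^\nu/\tau$.

Lemma C.1, centered at $(x,a)$, thus gives a polynomial $P^0_x$ with
$$|F_x(y)-P_x^0(y)|\le2\tau+A|y-x|_2^2/h^2\qquad\text{for }y\in Q.$$
This also holds for $\nu=\infty$. Put $P^1_x(y)=P^0_x(y)-A|y-x|_2^2/h^2$. Then $P_x^1(x)\ge F_x(x)-2\tau$, and on $Q$,
$$F_x-2\tau-2pA\le P^1_x\le F_x+2\tau.$$
Finally, set
$$P_x=\frac{4m}{\gamma+\mu}\Big(P_x^1+\frac\mu{2m}-4\zeta\Big).$$
Using (7), $\tau\le\zeta$ and $7\zeta\le\gamma/(4m)$, we obtain
$$P_x(x)\ge1,\qquad-\frac{4m(2p+2)A}{\gamma+\mu}\le P_x\le0\quad\text{on }S'\setminus\{x\}.$$

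**Step 4: count.** Apply Lemma C.3, noting that $\log|S'|\le\log|\mathcal X_0|=\tilde O(1)$. Summing over the sets $S'$ and the cubes $Q$, the group has size
$$\tilde O\Big(\omega^{-p/\nu}\Big(1+\frac A{\gamma+\mu}\Big)^{p/2}\Big).$$
There are three cases.

- If $\nu\le2$, then $A/(\gamma+\mu)\le(\omega/\tau)^{2/\nu}$. The size is $\tilde O(\tau^{-p/\nu})$.
- If $\nu>2$ and $\Lambda<\infty$, then $A=\omega\le16L\Lambda(\gamma+\mu)$. The size is again $\tilde O(\tau^{-p/\nu})$.
- If $\nu>2$ and $\Lambda=\infty$, the size is $\tilde O(\omega^{p/2-p/\nu}\tau^{-p/2})$. Here $\omega=\tilde O(\alpha)$, because $\gamma\le128m^2L\alpha$.

Summing over the groups proves the lemma. ∎

### C.4 Learning the signs

Run Algorithm 2 with $n_\alpha=4|\mathcal L|N_\alpha$. While the confidence intervals are correct, $r$ stays in $\mathcal F$. Every recorded sign then satisfies $\sigma(x)s(x)\ge-\gamma$.

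Fix a round and a type $(\sigma,\alpha)$, and condition on the earlier rounds. For the analysis, add one more uniform draw from $U$ to the $n_\alpha$ draws at precision $\alpha$. Call a draw $x$ *exposed* if it has this type and some $g\in\mathcal F_0$ has $\sigma s_g(x)<-\gamma$ while satisfying (6) at all other draws of this type.

Exposed draws are distinct contexts, because $-\gamma<\mu-\zeta$. They form a star, so there are at most $N_\alpha$ of them. By exchangeability, the extra draw is exposed with probability at most $N_\alpha/(n_\alpha+1)$.

Suppose the intervals are correct. By (6), an extra draw of this type can remain in $U$ after the round only if it is exposed. Summing over the $2|\mathcal L|$ types shows that the expectation of
$$|U|\cdot\mathbf 1\{\text{all intervals so far are correct}\}$$
at least halves in each round. So the probability that all intervals are correct and $U$ is nonempty at the end is at most $\delta/4$.

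Consequently, with probability at least $1-\delta$, inequality (1) and rounding give
$$\operatorname{SubOpt}(\hat\pi)\le2\zeta+2\gamma+2\tau=\tilde O(\tau).$$

An interval of length $\alpha/4$ takes $\tilde O(\alpha^{-2})$ queries, so this stage costs $\tilde O(\max_{\alpha\in\mathcal L} N_\alpha\alpha^{-2})$. In the first case of Lemma C.4, this is $\tilde O(\tau^{-2-p/\nu})$. In the second case it is
$$\tilde O\Big(\tau^{-p/2}\max_{\alpha\in\mathcal L}\alpha^{p/2-2-p/\nu}\Big)=\tilde O\big(\tau^{-p/2}+\tau^{-2-p/\nu}\big),$$
since the maximum is attained at an end of $\mathcal L$. Adding the cost from Appendix C.2 proves Theorem 4.3. ∎

## D Proof of Theorem 4.4

All instances have links $\rho_x(u)=\operatorname{sig}(\beta(x)u)$, where $\operatorname{sig}$ is the logistic function and $\beta(x)\ge1$. All logits $\eta(e)=\beta(x)\Delta(e)$ will lie in $[-1,1]$. Since $\operatorname{sig}'(1)>\frac16$, Assumption 4.2 holds with $L=6$. Instances with $\beta\equiv1$ belong to all three regimes.

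**A testing inequality.** Consider instances $0,1,\dots,n$ such that, for each $i\ge1$, no policy is $\epsilon$-optimal for both $0$ and $i$. For a successful learner, the laws of the interaction under $0$ and $i$ have total variation distance at least $\frac12$. By Pinsker's inequality, their KL divergence is at least $\frac12$.

Bernoulli laws with logits $u$ and $u'$ have KL divergence at most $(u-u')^2/8$. Applying the chain rule under instance $0$ and summing over $i$ gives
$$T\ge\frac{4n}{\sup_e\sum_{i=1}^n(\eta_i(e)-\eta_0(e))^2}. \tag{8}$$

**Functions in the RKHS.** The Matérn RKHS on $\mathbb R^d$ is the Sobolev space $H^{\nu+d/2}$, with an equivalent norm (Wendland, 2005, Chapter 10). Restriction to $\mathcal D$ does not increase the norm.

For $\kappa(z,z')=e^{-|z-z'|^2/(2l^2)}$, expanding $e^{\langle z,z'\rangle/l^2}$ shows that the RKHS contains every polynomial times $e^{-|z|^2/(2l^2)}$. In the Matérn case, set $l=1$.

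Let $G(x)=e^{(p-|x|^2)/(2l^2)}$, which is at least 1 on $\mathcal X$. Let $\Gamma(a)$ be the positive multiple of $e^{-|a|^2/(2l^2)}$ whose range over $\mathcal A$ has length 1. For either kernel and any quadratic $P$, the norm of $P(x)G(x)\Gamma(a)$ is at most a constant times the largest absolute coefficient of $P$.

**The term $\epsilon^{-2-d/\nu}$.** Take $\beta\equiv1$. For $\nu=\infty$, use $r_0=3\epsilon G\Gamma$ and $r_1=-r_0$. The suboptimalities of any action under these two rewards sum to at least $3\epsilon$. So (8) gives $T=\Omega(\epsilon^{-2})$.

For $\nu<\infty$, we use disjoint bumps, as in Scarlett et al. (2017). Let $\varphi:\mathbb R^d\to[0,1]$ be smooth and supported in the unit ball, with $\varphi(0)=1$. Write $a^{(1)}$ for the first coordinate of $a$, and put
$$r_0(x,a)=4\epsilon a^{(1)},\qquad r_i(z)=r_0(z)+8\epsilon\,\varphi\big((z-z_i)/h\big),\qquad h=(C\epsilon)^{1/\nu}.$$
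By Sobolev scaling, each bump has norm $O(\epsilon h^{-\nu})$. All norms are thus at most $B$ when $C$ is large and $\epsilon$ is small.

Place $n=\Omega(h^{-d})$ disjoint bumps inside $\mathcal D\cap\{a^{(1)}<\frac12\}$. An $\epsilon$-optimal policy for $r_0$ always plays $a^{(1)}\ge\frac34$. Under $r_i$, it loses at least $4\epsilon$ at the context of $z_i$. Each duel meets at most two bumps, so the denominator in (8) is at most $128\epsilon^2$. Hence $T=\Omega(\epsilon^{-2-d/\nu})$.

**The term $\epsilon^{-p/2}$.** Fix a small constant $c>0$ with $c\max_{\mathcal X}G\le1$, and assume $3\epsilon\le c$. Choose $n=\Omega(\epsilon^{-p/2})$ points $x_i\in\mathcal X$ whose balls of radius $\sqrt{4p\epsilon/c}$ are disjoint. Define
$$P_0=c,\qquad P_i(x)=\frac cp|x-x_i|^2-3\epsilon\quad(1\le i\le n).$$
For $0\le i\le n$, put
$$r_i(x,a)=P_i(x)G(x)\Gamma(a),\qquad\beta_i(x)=\frac c{\max(|P_i(x)|,\epsilon)}.$$
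For small $c$, all norms are at most $B$. Since $|P_i|\le c$, we have $\beta_i\ge1$. Since $|\beta_iP_i|\le c$, all logits lie in $[-1,1]$.

At $x_i$, the suboptimalities of any action under $r_0$ and $r_i$ sum to at least $3\epsilon$. So no policy is $\epsilon$-optimal for both.

Outside the $i$-th ball we have $P_i\ge\epsilon$, and hence $\beta_iP_i=c=\beta_0P_0$. The temperature exactly cancels the change in reward there, so $\eta_i=\eta_0$. The balls are disjoint, so the denominator in (8) is at most 4. Hence $T\ge n=\Omega(\epsilon^{-p/2})$. ∎

## E The Borda Gap Condition Alone Is Insufficient

Take a Matérn kernel on the unit cube. Let $\varphi:\mathbb R^q\to[0,1]$ be smooth, supported in the unit ball, and equal to 1 only at the origin. Set
$$r(x,a)=c\,\varphi(8(a-a^*)),$$
where $a^*$ is uniform on $[\frac18,\frac78]^q$ and $c\le1$ is small enough that $\|r\|_\kappa\le B$. Let the shared link equal $0$ on $(-\infty,-c]$, equal $\frac12$ on $(-c,c)$, and equal $1$ on $[c,\infty)$.

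The Borda function is at least $\frac78$ at $a^*$ and equals $\frac12$ elsewhere. So the Borda gap condition of Mehta et al. holds with $L_1=3$.

However, every duel that avoids $a^*$ is a fair coin flip. Almost surely the learner never queries $a^*$, so its output is independent of $a^*$. At any fixed context, the chosen action misses the bump with probability at least $\frac23$. Thus $\operatorname{SubOpt}\ge c$ with probability at least $\frac23$, for every budget $T$.
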